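# Resonance in Parallel Coordinate Descent Newton: Sharp Speedups of the Bundle Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The Parallel Coordinate Descent Newton method (PCDN) of Bian, Li, Liu and Yang updates a random bundle of $P$ features with one step size, chosen by line search. Its authors argue that the iteration number falls as $P$ grows, and falls like $1/P$ for normalized features. We determine the order of this number on Lasso and $L_2$-loss SVM problems with $n$ normalized features of common correlation $r$, where the serial method takes $\Theta(n)$ iterations. We show that (i) the Armijo rule with backtracking factor $\beta$ still takes $\Theta(n)$ iterations unless $rP$ is near a power of $1/\beta$; (ii) it takes $\Theta(n/P)$ iterations if $rP$ is such a power, $\beta\le1/2$ and $P\ge Cn^{2/3}$; (iii) exact line search takes $\Theta(n\log P/\sqrt P)$ iterations for $P\le n^{1/4}$. All three results assume $P\ge\log^2n$. With the published parameters, enlarging the bundle by one half can raise the iteration number from $O(1)$ to $\Theta(n)$.

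## 1 Introduction

Coordinate descent is a standard solver for $L_1$-regularized problems, and correlation between features limits how far it can be parallelized. Bradley et al. [2] prove linear speedup for Shotgun up to about $n/\rho$ simultaneous updates, where $\rho$ is the spectral radius of the normalized Gram matrix. Richtárik and Takáč [3] and Tappenden et al. [4] allow more updates by damping the step in advance. The guaranteed speedup then saturates.

Bian et al. [1] propose to pass this threshold with a line search over the whole bundle. They also ask about line searches other than the Armijo rule. Analyses of coordinate methods with line search [5, 6, 7] use the smallest step that can be accepted, so they cannot detect a gain from occasional long steps. Cheung, Cole and Tao [8] prove a tight limit on parallelism for equicorrelated quadratics, but with a fixed step and adversarial delays. The same matrices separate cyclic from randomly permuted serial descent [9, 10].

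In this work we follow the random sequence of steps that the line search actually chooses on these matrices. The contributions are the matching upper and lower bounds in Table 1. To our knowledge, they are the first sharp iteration counts for a line search over random bundles beyond the Shotgun threshold. Bounds based on a fixed step, or on the smallest accepted step, give only $O(n)$ in every row.

**Table 1.** Results for fixed correlation $r$ and fixed relative accuracy.

| Step size rule | Range | Iterations | Speedup |
|---|---|---|---|
| Armijo, $rP$ away from powers of $1/\beta$ | $P\ge\log^2n$ | $\Theta(n)$ | $\Theta(1)$ |
| Armijo, $rP$ a power of $1/\beta$, $\beta\le\frac12$ | $P\ge Cn^{2/3}$ | $\Theta(n/P)$ | $\Theta(P)$ |
| Step $1/(rP)$ alternating with Armijo | $P\ge\log^2n$ | $\Theta(n/P)$ | $\Theta(P)$ |
| Exact line search | $\log^2n\le P\le n^{1/4}$ | $\Theta(n\log P/\sqrt P)$ | $\Theta(\sqrt P/\log P)$ |

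Several underlying ideas are classical. Akaike [11] described the two-step zigzag of steepest descent, and Raydan and Svaiter [12] broke it by randomizing the step. Removing a large eigenvalue with a short step before taking a long one goes back at least to Young [13]; see Oymak [14] for two-cluster spectra. Our analysis of exact line search uses Lyapunov functions in the manner of Lamperti [15].

## 2 $L_1$-Regularized Loss Minimization

We minimize $F(w)=L(w)+\lambda\|w\|_1$, where $L$ is one of

$$L_{\rm sq}(w)=\|\mathbf Xw-y\|^2,\qquad L_{\rm svm}(w)=\sum_i\max(0,1-y_iw^\top x_i)^2 .$$

This is the objective of [1] divided by its loss weight.

### 2.1 The PCDN Method

PCDN starts at $w^0=0$. Each *pass* draws a fresh, uniformly random ordered partition of the features into bundles of size $P$. Each *iteration* processes one bundle $\mathcal B$. It sets $d_j=0$ outside $\mathcal B$ and

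$$d_j=\arg\min_d\ \nabla_jL(w)\,d+\tfrac12\nabla^2_{jj}L(w)\,d^2+\lambda|w_j+d|\qquad(j\in\mathcal B),$$

and moves to $w+\alpha d$. We write $T_\epsilon$ for the first $t$ with $F(w^t)-F^*\le\epsilon(F(0)-F^*)$.

### 2.2 Line Search Rules

The *Armijo rule* takes the largest $\alpha=\beta^q$, $q=0,1,\dots$, such that

$$F(w+\alpha d)-F(w)\le\sigma\alpha\big(\nabla L(w)^\top d+\lambda\|w+d\|_1-\lambda\|w\|_1\big).$$

We allow $\beta\in(0,1)$ and $\sigma\in(0,\frac12)$, and put $\omega=2(1-\sigma)\in(1,2)$. The experiments of [1] use this rule with $\beta=\frac12$ and $\sigma=0.01$. *Exact line search* minimizes $F(w+\alpha d)$ over $\alpha\ge0$.

## 3 The Equicorrelated Instance

Fix $r\in(0,1)$ and let $\mu=r/(1-r)$. Let $n$ be a multiple of $4P$. Take the squared loss with

$$\mathbf X^\top\mathbf X=A=(1-r)I+r\mathbf 1\mathbf 1^\top,\qquad y=\mathbf Xw^\circ .$$

Thus $\rho=1+(n-1)r$. The vector $w^\circ$ has $n/2$ zeros, $n/4+n_0$ entries $-1$, and $n/4-n_0$ entries $+1$, where $n_0=\lceil(1+\sigma^{-1/2})/\mu\rceil$. Table 2 lists the quantities that we track. A superscript $+$ denotes the value after one iteration.

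**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $e=w-w^\circ$, $\ S=\mu\sum_je_j$ | error, and the part of the gradient common to all features |
| $f=\frac12\lVert e\rVert^2+S^2/(2\mu)$ | $L_{\rm sq}/(2-2r)$, with gradient $g_j=e_j+S$ |
| $b$, $\ v^2$ | mean and variance of the entries of $e$ in the bundle |
| $m=S+b$, $\ G=m^2+v^2$ | mean and mean square of $g$ in the bundle |
| $\delta=(\mu P)^{-1/2}$ | small parameter |
| $h=rP\alpha$, $\ a=\delta^2h=(1-r)\alpha$ | two rescalings of the step size |

Initially $S_0=2\mu n_0\ge2+2/\sqrt\sigma$, $S_0=O(1)$, and $f_0=n/4+O(1/\mu)$.

**Lemma 1.**

(a) *For $\lambda=0$, nothing moves if $G=0$. Otherwise an iteration satisfies*

$$e_j^+=(1-a)e_j+ab-am\quad(j\in\mathcal B),\qquad S^+=S-hm=(1-h)m-b,\tag{1}$$

$$f-f^+=aPG\Big(1-\frac h{2h^*}\Big),\qquad h^*=\frac{G}{\delta^2G+m^2}.\tag{2}$$

*Exact line search takes $h=h^*$. The Armijo step satisfies*

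$$h\in\{rP\beta^q:q\ge0\},\qquad\min\{rP,\beta\omega h^*\}\le h\le\omega h^*.\tag{3}$$

*In both cases $0\le a\le1$.*

(b) *Call a run of these recursions ideal if any tie in (3) is resolved using only the past and current bundles. Fix $n$ and a finite horizon. As $\lambda\to0$, the iterates of PCDN are within $o(1)$ of an ideal run, uniformly over partitions. The two runs have the same Armijo steps whenever $G>0$.*

(c) *For each small $\lambda$ there is an $L_2$-loss SVM problem with $n+1$ samples and Gram matrix $A$ on which PCDN has the same step sizes and relative gaps.*

## 4 Convergence of PCDN on the Instance

This section states the results, and the appendix contains the proofs. The parameters $r,\beta,\sigma$ and $\epsilon\in(0,1)$ are fixed unless stated otherwise. Constants $c,C>0$ may depend on them and may change from line to line.

Each assertion holds **with probability at least $0.99$, for all sufficiently large $n$ and all sufficiently small $\lambda>0$** (depending on $n$). Each also holds for the SVM problem of Lemma 1(c).

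**Lemma 2.** *Every step size rule has $T_\epsilon\ge cn/P$. For $P=1$, both line searches have $T_\epsilon=\Theta(n)$.*

**Theorem 1 (No speedup away from resonance).** *Let $P\ge\log^2n$ and use the Armijo rule. Suppose that either*

- *$|1-rP\beta^q|\ge\kappa$ for all $q\ge0$, where $\kappa>0$ is fixed, or*
- *$\beta\omega>1$.*

*Then $T_\epsilon=\Theta(\rho)$, and each of the first $T_\epsilon$ iterations backtracks $\log_{1/\beta}(rP)+O(1)$ times. The same holds, with constants independent of $r$, when $r=r(n)\le\frac12$ and $rP\to\infty$.*

Shotgun's guarantee at its threshold $P\approx n/\rho$ is already of order $\rho$ iterations. So larger bundles bring no gain. When $\beta\omega>1$, for example with $\beta=0.6$ and $\sigma=0.01$, this applies to every bundle size in the range.

Theorem 1 of [1] bounds the expected number of backtracks by $\frac12\log_{1/\beta}P+O(1)$ when the diagonal curvatures along the run are constant, as they are here. The coefficient $\frac12$ must therefore be raised to $1$. The proof there controls the change of the gradient through diagonal Hessian entries alone, but the Hessian of a bundle can have norm of order $P$. Likewise, the constant $\xi$ in Theorem 2 of [1] is a lower bound on the step size. Here it is $O(1/P)$, which cancels the claimed speedup.

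The instance itself parallelizes perfectly. Define the *alternating rule* to take $\alpha=1/(rP)$ at even iterations and the Armijo step at odd ones.

**Theorem 2 (Linear speedup at resonance).**

(a) *For $P\ge\log^2n$, the alternating rule has $T_\epsilon=\Theta(n/P)$.*

(b) *Suppose that $\beta\le\frac12$, that $rP$ is an integer power of $1/\beta$, and that $P\ge Cn^{2/3}$ for a large enough $C$. Then PCDN with the unmodified Armijo rule has $T_\epsilon=\Theta(n/P)$.*

Equation (1) explains the difference between the two theorems. A step with $h=1$ removes the common part of the gradient, after which a long step is accepted. Away from resonance, the backtracking grid misses this value.

**Corollary (Oscillation in the bundle size).** *Let $r=\beta=\frac12$, $\sigma=0.01$ and $n=3\cdot2^k$. For every power of two $P$ with $Cn^{2/3}\le P\le n/12$, bundle size $P$ takes $\Theta(n/P)$ iterations and bundle size $3P/2$ takes $\Theta(n)$. In particular, size $n/12$ takes $O(1)$ iterations and size $n/8$ takes $\Theta(n)$.*

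The corollary follows from Theorem 2(b) and from Theorem 1 with $\kappa=\frac14$. Exact line search has no grid, and it obeys a third law.

**Theorem 3 (Speedup of exact line search).** *For $\log^2n\le P\le n^{1/4}$, exact line search has*

$$T_\epsilon=\Theta\!\left(\frac{n\log P}{\sqrt P}\right).$$

The mechanism is as follows. Scale the errors to unit variance. To leading order $S^+=-1/S$, which is Akaike's zigzag. Sampling noise makes the smaller of $|S|$ and $1/|S|$ perform a random walk on $[0,1]$ with increments of order $P^{-1/2}$. Long steps occur when the walk is within $P^{-1/2}$ of zero.

An ordinary reflected walk would spend a fraction $P^{-1/2}$ of its time there. However, a long step throws the walk outward by a distance with a Cauchy-type tail. The truncated mean of this tail produces the factor $\log P$.

## 5 Concluding Remarks

The Armijo search makes PCDN converge for every bundle size, but it does not improve the worst-case speedup beyond order $n/\rho$. Nor is the iteration number monotone in $P$, even up to a factor $o(P)$. On the same data, exact line search passes the Shotgun threshold by a polynomial factor, and it remains polynomially slower than a simple alternating rule.

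The results concern fixed relative accuracy and weak regularization, and the bound on $\lambda$ is not explicit. We have not determined the behavior of resonant Armijo search for $P\ll n^{2/3}$, or of exact line search for $P>n^{1/4}$.

# Appendix

## A Full Proofs of Theorems 1–3

### A.1 Proof of Lemma 1

**(a)** For $\lambda=0$ we have $d_{\mathcal B}=-(1-r)g_{\mathcal B}$. Hence $e^+_{\mathcal B}=e_{\mathcal B}-ag_{\mathcal B}$, which gives (1). Expanding the quadratic gives

$$f-f^+=aPG-\tfrac12a^2(PG+\mu P^2m^2),$$

which is (2). The Armijo test is $f-f^+\ge\sigma aPG$, or equivalently $h\le\omega h^*$. This gives (3). Finally, $a\le1-r$ for the Armijo rule, and $a=\delta^2h^*\le1$ for exact line search.

**(b)** There are finitely many partition sequences and finitely many ideal states within the horizon. We argue by induction on the iteration.

If $G>0$ at the ideal state, the actual direction converges to the nonzero ideal direction. For each fixed $q$, both sides of the Armijo test converge. So for small $\lambda$, the finitely many trials with $h>\omega h^*$ fail, and the first trial with $h<\omega h^*$ succeeds if it is reached. The accepted step therefore satisfies (3). For exact line search, the minimizer converges because the limiting line function is a strictly convex quadratic.

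If $G=0$, strong convexity forces every non-ascending move within the bundle to tend to zero. The prescribed steps of the alternating rule are covered by continuity.

**(c)** For small $\tau>0$, choose $Q\in\mathbb R^{(n+1)\times n}$ with orthonormal columns and $Q^\top\mathbf 1=\tau A^{1/2}w^\circ$. Let the vectors $y_ix_i$ be the rows of $QA^{1/2}$. Wherever all margins are below one,

$$L_{\rm svm}(\tau w)=\text{const}+\tau^2L_{\rm sq}(w).$$

For $\lambda\le1$, the iterates, trial points and minimizer of the Lasso problem lie in a bounded set independent of $\lambda$. Choose $\tau$ so that the identity holds on a neighborhood of this set, and use the regularization weight $\tau\lambda$. The two runs then agree up to scaling. ∎

As $\lambda\to0$, the relative gap differs from $f/f_0$ by $o(1)$. So the actual $T_\epsilon$ lies between the ideal hitting times for accuracies $(1+\epsilon)/2$ and $\epsilon/2$. We take the horizon $n^2$ and consider only ideal runs from now on.

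### A.2 Sampling Estimates and Proof of Lemma 2

Let $\bar e=S/(\mu n)$ and $V$ be the mean and variance of all entries of $e$ at the start of a pass. Then

$$f=\frac{nV}2+\frac{S^2}{2\mu^2n}+\frac{S^2}{2\mu}.\tag{4}$$

Since $f\le f_0$, we have $V\le\frac12+o(1)$ and $\bar e=o(1)$. Call the pass *live* if $V\ge\epsilon/8$. If a pass is not live and starts with $S^2/\mu=o(n)$, then (4) shows that $f\le\epsilon f_0$ already.

Suppose that $\|e\|_\infty\le P^{1/50}$. Hoeffding's inequality holds with or without replacement [16]. It shows that the average of $e_j^i$ over a random sample of size $k$ differs from the population average by more than $x$ with probability at most

$$2\exp\big(-\tfrac12kx^2P^{-i/25}\big).\tag{5}$$

A feature keeps its value until its own bundle is processed. Apply (5) with $k=P$, $x=P^{-1/10}$ and $i=1,2$. In a live pass that starts with $\|e\|_\infty\le P^{1/50}$, every bundle then satisfies

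$$|b|\le\eta,\qquad|v^2-V|\le\eta,\qquad v_0:=\sqrt\epsilon/3\le v\le1,\tag{6}$$

where $\eta=o(1)$ is deterministic. The failure probability for one bundle is at most $\exp(-P^{0.6})$.

We call events of such probability *negligible*. Since $P\ge\log^2n$, a union of polynomially many in $n$ has probability $o(1)$. We discard these unions below.

**Proof of Lemma 2.** After $t$ iterations, at least $n/2-Pt$ nonzero entries of $e$ are untouched. So $f\ge n/4-Pt/2$, which proves the lower bound.

For $P=1$, both rules take $\alpha=1$, and updating feature $j$ lowers $f$ by $(1-r)g_j^2/2$. The first update of a pass has $\mathbf Eg_j^2\ge V+S^2$. At a later update, the conditional mean of $g_j^2$ is at least the variance of the unvisited entries. If $k\ge2$ entries remain, this variance has expectation $\frac{k-1}k\frac n{n-1}V\ge V/2$.

By (4), a pass therefore lowers $f$ by at least $cf$ in expectation. Markov's inequality shows that $O(1)$ passes suffice. ∎

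### A.3 Proof of Theorem 1

We show by induction that $c\le|S|\le C$ and $\|e\|_\infty\le C$ as long as the passes are live. The second bound makes (6) available.

Since $h^*\ge1/(1+\delta^2)$ and $\delta\to0$, (3) gives $h\ge\beta\omega/(1+\delta^2)\ge\beta$. Under either hypothesis, $|1-h|\ge\kappa$ for a fixed $\kappa>0$.

**Lower bound on $|S|$.** Put $m_0=v_0\sqrt\beta/2$.

- If $|m|\le m_0$, then $h^*\ge1/(\delta^2+\beta/4)\ge3/\beta$. So $h\ge3$, and (1) gives $|S^+|\ge2|S|-3\eta$.
- If $|m|>m_0$, then (1) gives $|S^+|\ge\kappa m_0-\eta$.

Hence the inequality $|S|\ge\min\{S_0,\kappa m_0/2\}$ is preserved. It follows that $|m|\ge c$ and $h\le\omega(1+m^{-2})\le C$.

**Upper bound on $|S|$.** Choose $m_1$ with $\omega(1+m_1^{-2})\le1+\omega/2$. If $|m|\ge m_1$, then $|1-h|\le\varrho:=\max\{1-\beta,\omega/2\}<1$. Otherwise $|(1-h)m|\le C$. So $|S^+|\le\varrho|S|+C$, and $S$ stays bounded.

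The new entry $e_j^+=(1-a)e_j-aS$ is a convex combination of $e_j$ and $-S$. So $\|e\|_\infty$ also stays bounded, which closes the induction.

We now have $h=\Theta(1)$, which gives the number of backtracks. We also have $G=\Theta(1)$. By (2) and (3), each iteration lowers $f$ by an amount between $\sigma hG/\mu$ and $hG/\mu$. Since $S^2/\mu=o(n)$, every pass that starts before $T_\epsilon$ is live. Therefore $T_\epsilon=\Theta(\mu n)=\Theta(\rho)$. For $r\le\frac12$ the constants do not depend on $r$, because the argument used only $rP\to\infty$. ∎

### A.4 Proof of Theorem 2

The lower bounds follow from Lemma 2.

**(a)** The even step has $h=1<\omega h^*$, so it is a descent step. Each even iteration and the following odd one lie in the same pass. Let their bundle means be $b$ and $b'$. By (1), the even step leaves $S=-b$, so the odd step has $m=b'-b$.

Consider the first $K$ passes for as long as they are live, where $K$ is a constant chosen below. At an odd step, (3) and (6) give $h|m|\le\omega h^*|m|\le\sqrt G/\delta=O(1/\delta)$. So $|S|=O(1/\delta)$ throughout, and $a|m|=O(\delta)$ at both kinds of step. By (1), $\|e\|_\infty\le1+O(K\delta)\le2$. This justifies (6) inductively.

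At an odd step, (2), (3) and (6) give

$$h\ge\frac c{\delta^2+m^2},\qquad f-f^+\ge\frac{cP}{1+Pm^2}.\tag{7}$$

Given the start of the pass,

$$\mathbf E(b'-b)^2=\frac{2Vn}{P(n-1)}\le\frac2P .$$

So with conditional probability at least $\frac12$, the average of $Pm^2$ over the odd steps of the pass is at most $4$. Jensen's inequality and (7) then show that the pass lowers $f$ by at least $cn$. This can happen only $O(1)$ times. For $K$ large, one of the first $K$ passes is therefore not live, with probability at least $0.998$.

The first step of that pass leaves $|S|\le2$ and moves $e$ by $\delta^2\sqrt{PG}=O(1)$ in Euclidean norm. Afterwards $f\le\epsilon n/16+o(n)\le\epsilon f_0$.

**(b)** We show that the Armijo rule follows the alternating rule during the iterations used in (a). Put $s_1=2+2/\sqrt\sigma$, so that $S_0\ge s_1$.

If $|S|\ge s_1$ and $\|e\|_\infty\le2$, then $v^2/m^2\le\sigma$. Hence

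$$1<\omega h^*\le2(1-\sigma^2)<1/\beta .$$

The grid in (3) contains $1$, so $h=1$.

At the next step, (1) and (7) give $|S^+|\ge c|m|/(\delta^2+m^2)-\eta$, where $|m|=|b'-b|\le2\eta$. This is at least $s_1$ provided $|b'-b|\ge C_1/P$, for a large constant $C_1$. It remains to bound the probability that this condition fails.

Condition on the start of a live pass. Generate the two bundles by drawing $P$ disjoint random pairs of features, and then splitting each pair with a fair coin. The squared differences of $e$ within pairs are at most $16$, have mean at least $\epsilon/4$, and have pairwise covariances $O(1/n)$. By Chebyshev's inequality, their average is at least $\epsilon/8$ except with probability $O(1/P)$. In that case at least $\epsilon P/256$ differences have modulus at least $\sqrt\epsilon/4$.

Given the pairs, $P(b'-b)$ is the sum of these differences with independent random signs. By Erdős's theorem [17], such a sum with $k$ terms of modulus at least $x$ lies in a given interval of length $x$ with probability $O(k^{-1/2})$. Therefore

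$$\Pr(|b'-b|<C_1/P)=O(P^{-1/2}).$$

There are at most $Kn/(2P)$ pairs of iterations. The total failure probability is $O(n/P^{3/2})$, which is below $0.001$ when $P\ge Cn^{2/3}$. ∎

### A.5 Drift Inequalities for Exact Line Search

With $h=h^*$, equations (1) and (2) become

$$S^+=\psi-b,\qquad\psi=\frac{m(\delta^2G-v^2)}{\delta^2G+m^2},\qquad f-f^+=\tfrac12PaG.\tag{8}$$

We will use

$$|\psi|\le\delta^2|m|+\frac v{2\delta},\qquad aG\le v^2+\delta^2m^2,\qquad(am)^2\le\delta^2aG.\tag{9}$$

The first inequality follows from $|\delta^2G-v^2|\le\delta^2m^2+v^2$ and the AM–GM inequality. The second is Cauchy–Schwarz. The third follows from $am^2\le\delta^2G$.

Call the law of a random variable $Y$ *admissible* if

$$|Y|\le CP^{1/50},\qquad\mathbf EY^8\le C,\qquad|\mathbf EY|+|\mathbf EY^2-1|\le C\delta^2,$$

$$\operatorname{Var}(k_1Y+k_2Y^2)\ge c(k_1^2+k_2^2)\quad\text{for all }k_1,k_2 .$$

Define

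$$Z=\min\Big\{|S|,\ \big(|S|^{-1}-\delta^2|S|\big)_+\Big\}\in[0,1],\qquad W=\frac\delta{\delta+Z},\qquad\Lambda=\log\frac1\delta .$$

We use three potentials on $z\ge0$:

$$\Phi_1(z)=\log(\delta+z),\qquad\Phi_2(z)=\tfrac14-\big(\tfrac12-z\big)_+^2,\qquad\Phi_3(z)=-\exp(-\zeta z).$$

Write $\Delta\Phi_i=\Phi_i(Z^+)-\Phi_i(Z)$ and $\chi=\mathbf 1\{|S|\le K_0\delta\}$.

**Lemma 3.** *Let $|S|\le0.6/\delta$, and let the $P$ entries of the bundle be independent draws from an admissible law. For suitable constants $K_0,\zeta$ and large $P$,*

$$\mathbf E\Delta\Phi_1\le-cW^2+C(\delta^2+\chi+\mathbf E\chi^+),\tag{10}$$

$$\mathbf E\Delta\Phi_2\ge c\delta\Lambda\chi-C(\delta^2+\delta W^2),\tag{11}$$

$$\mathbf E\Delta\Phi_3\le-c\delta^2+C\delta\Lambda W^2,\tag{12}$$

$$\mathbf E\min\{aG,2\}=\Theta(W^2).\tag{13}$$

**Proof.** Put $u=v^2-1$ and $\mathcal E=\delta^2+b^2+u^2$. Note that $u$ is the sample mean of $Y^2-1$, minus $b^2$. Admissibility therefore gives

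$$|\mathbf Eb|+|\mathbf Eu|\le C\delta^2,\quad\mathbf E(b^4+u^4)\le C\delta^4,\quad\mathbf E(k_1b+k_2u)^2\ge c\delta^2(k_1^2+k_2^2).\tag{14}$$

Outside a negligible event, $|b|+|u|\le CP^{-1/10}$. We work on this *good event* in Step 1. There, (9) gives $|S^+|\le0.6/\delta$. By symmetry we may assume $S\ge0$.

**Step 1: decomposition of the increment.** We construct $Z^\circ\ge0$ and a jump $J\ge0$ such that one of the following holds:

$$J=0\ \text{ and }\ \min\{Z^\circ,\tfrac12\}\le Z^+\le Z^\circ,\qquad\text{or}\qquad Z^\circ=0\ \text{ and }\ Z^+=J.\tag{15}$$

Moreover, $Z^\circ=Z+N+R$. Here $N=k_1b+k_2u$ has coefficients determined by $S$, with $k_1^2+k_2^2=\Theta(1)$, and

$$|R|\le C\big(\mathcal E+\delta W^3+|b|\,\mathbf 1\{|b|>Z/2\}\big).\tag{16}$$

*Large case: $Z<S$.* Put $x=1/S$. Then $\delta/0.6\le x\le1+\delta^2$ and $Z=x-\delta^2/x\in[0.64x,x]$. From (8), $\psi=\delta^2m-v^2/m+O(\delta^2x)$. Substituting $m=1/x+b$ gives

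$$-S^+=Z+(1-x^2)b+xu+O(x\mathcal E).$$

Take $Z^\circ=|S^+|$, $J=0$ and $N=(1-x^2)b+xu$. Since $Z^\circ\le1+o(1)$, (15) holds. If $|b|\le Z/2$, the displayed expression is positive, so $R=O(\mathcal E)$. Otherwise $R=O(|b|)$.

*Small case: $Z=S$.* Take $N=(1-Z^2)b-Zu$. For $m\ne0$, (8) gives

$$\psi=-\frac{\operatorname{sgn}m}{p},\qquad p=\Big(\frac{|m|}{v^2}+\frac{\delta^2}{|m|}\Big)\big(1+O(\delta^2)\big).\tag{17}$$

If $|m|\le\delta$, take $Z^\circ=0$ and $J=Z^+$. If $|m|>\delta$, take $J=0$ and $Z^\circ=|S^+|^{-1}-\delta^2|S^+|$. In the latter situation $|S^+|\ge1-o(1)$ and $0\le Z^\circ\le C|m|$. So (15) holds in both situations, and $|R|\le C(Z+|b|)$. This proves (16) if $Z<4\delta$ or $|b|>Z/2$.

Now let $Z\ge4\delta$ and $|b|\le Z/2$. Then $m=\Theta(Z)$, $m>\delta$ and $|S^+|=1/p+b$. Expanding (17) gives

$$\frac1{|S^+|}=p-bp^2+O(b^2)=Z+N+\frac{\delta^2}m+O(\mathcal E),$$

$$\delta^2|S^+|=\frac{\delta^2}m+O\Big(\mathcal E+\frac{\delta^4}{Z^3}\Big).$$

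The terms $\delta^2/m$ cancel in $Z^\circ$, and (16) follows.

Off the good event, set $Z^\circ=Z$, $J=0$ and $R=-N$. The potentials are $O(\Lambda)$ in modulus, so this event changes the expectations below by only $o(\delta^3)$.

**Step 2: the regular part.** By (14),

$$\mathbf E\big[|b|;\,|b|>Z/2\big]\le C\min\{\delta,\delta^4/Z^3\}\le C\delta W^3 .$$

Hence $\mathbf E|R|\le C(\delta^2+\delta W^3)$ and $\mathbf ER^2\le C\delta^2$. For $D=Z^\circ-Z$ we obtain

$$|\mathbf ED|\le C(\delta^2+\delta W^3),\quad\mathbf ED^2\le C\delta^2,\quad\mathbf E\min\{D^2,\delta^2\}\ge\delta^2(c-CW^3).\tag{18}$$

For the last inequality, (14) and the Paley–Zygmund inequality give $\Pr(|N|\ge2c_1\delta)\ge c$ for some $c_1>0$. Markov's inequality gives $\Pr(|R|\ge c_1\delta)\le C(\delta+W^3)$.

**Step 3: the jump.** Jumps occur only in the small case. By (17), $J=\Theta(\delta^2/|m|)$ when $\delta^2\le|m|\le\delta$. We always have $J\le1$.

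We use the nonuniform Berry–Esseen theorem [18]. For a standardized sum of $P$ i.i.d. variables with bounded standardized third absolute moment, it bounds the difference from the normal distribution function at $x$ by $CP^{-1/2}(1+|x|)^{-3}$. Apply it to $b=m-S$. For any interval $I\subset[-\delta,\delta]$,

$$\Pr(m\in I)\le C\big(|I|/\delta+\delta\big)W^3 .$$

If $\chi=1$, it also gives $\Pr(m\in I)\ge c|I|/\delta-C\delta$, with $c$ depending on $K_0$.

On the range $2^{-k-1}\delta<|m|\le2^{-k}\delta$, with $0\le k\le\log_2(1/\delta)-1$, we have $J=\Theta(2^k\delta)$. The remaining range near zero has probability $O(\delta W^3)$. Summing over $k$ yields

$$c\delta\Lambda\chi\le\mathbf EJ\le C\delta\Lambda W^3,\qquad\mathbf E\log(1+J/\delta)\le CW^3.\tag{19}$$

Only the lower bound depends on $K_0$.

**Step 4: the potentials.** By (15), $\Phi_1(Z^+)\le\Phi_1(Z^\circ)+\log(1+J/\delta)$. Apply $\log(1+s)\le s-\frac14\min\{s^2,1\}$ with $s=DW/\delta$. Then (18) and (19) give

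$$\mathbf E\Delta\Phi_1\le-cW^2+C(\delta W+W^3)\le-\tfrac c2W^2+C\big(\delta^2+\mathbf 1\{W>\vartheta\}\big)$$

for a small constant $\vartheta$.

Suppose that $W>\vartheta$, so $Z<\delta/\vartheta$, and choose $K_0$ large. In the small case $\chi=1$. In the large case $|S^+|=Z^\circ$ on the good event and $\mathbf EZ^\circ=O(\delta)$, so $\mathbf E\chi^+\ge\frac12$. This proves (10).

By (15), $\Phi_2(Z^+)\ge\Phi_2(Z^\circ)+J/4$. Also $\Phi_2(Z^\circ)\ge\Phi_2(Z)+\Phi_2'(Z)D-D^2$, with $0\le\Phi_2'\le1$. Now (18) and (19) give (11).

By (15), $\Phi_3(Z^+)\le\Phi_3(Z^\circ)+\zeta J$. Apply $1-\exp(-s)\le s-\frac14\min\{s^2,1\}$ with $s=\zeta D$. For $\zeta\delta\le1$ this gives

$$\mathbf E\Delta\Phi_3\le\zeta\exp(-\zeta Z)\Big[C(\delta^2+\delta W^3)-\tfrac14\zeta\delta^2(c-CW^3)\Big]+\zeta\,\mathbf EJ .$$

A sufficiently large constant $\zeta$ yields (12).

Finally, $aG\le2$ on the good event, by (9). In the large case $aG=\Theta(\delta^2S^2)=\Theta(W^2)$. In the small case $aG=\Theta\big(\delta^2/(\delta^2+m^2)\big)$. There, the upper bound in (13) follows from $\Pr(|b|>Z/2)\le CW^4$, and the lower bound follows from $\Pr(|b|\le C\delta)\ge\frac12$. ∎

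### A.6 Proof of Theorem 3

Consider the first $K=\lceil P^{0.51}\rceil$ passes for as long as they are live. We show that each lowers $f$ by $\Theta(n\delta/\Lambda)$.

**Step 1: the entries stay admissible.** While (6) holds, (8) and (9) give

$$|S|=O(1/\delta),\qquad aG=O(1),\qquad a|m|=O(\delta).$$

Let $U_j$ be the sum of $a|m|$ over the iterations so far whose bundle contains $j$. This sum has at most $K$ terms, so $U_j=O(P^{0.01})$. By (1),

$$|e_j|\le\max\{|e_j^0|,\eta\}+U_j .$$

Thus $\|e\|_\infty\le P^{1/50}$, which justifies (6) inductively.

By (8), the sum of $PaG$ over all iterations is at most $2f_0\le n$. Cauchy–Schwarz and the last inequality of (9) give

$$\frac1n\sum_jU_j^2\le K\delta^2=O(P^{-0.49}),\qquad\text{and hence}\qquad\frac1n\sum_jU_j^8=o(1).$$

Fix a live pass and divide all errors by $\sqrt V$. This leaves the step sizes unchanged. Let $Y$ be a uniformly random entry at the start of the pass. Then $\mathbf EY^8\le C$, $\operatorname{Var}Y=1$, and $|\mathbf EY|=O(1/(\delta n))=O(\delta^2)$.

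To check the last admissibility condition, let $H=k_1Y+k_2Y^2$ with $k_1^2+k_2^2=1$. The half of the features with $e_j^0=0$ contributes $o(1)$ to $\mathbf EH^2$. Cauchy–Schwarz on the other half then gives $\operatorname{Var}H\ge\frac12\mathbf EH^2-o(1)$.

Hölder's inequality gives $\mathbf E|Y|\ge c$. Since $\mathbf EY=o(1)$, the positive and negative parts of $Y$ both have mean at least $c$. On one of the two half-lines, $k_1Y$ and $k_2Y^2$ have the same sign. Hence $\mathbf E|H|\ge|k_1|c+|k_2|c^2$, and the law of $Y$ is admissible.

**Step 2: sampling within the pass.** Call an iteration *regular* if it is not the first of the pass and at least $P^{13/4}$ features are still unvisited. The regular iterations are consecutive. Since $n\ge P^4$, their number is $\ell=(1-o(1))n/P\ge P^3/2$. By (6), (8) and (9), each starts with $|S|\le0.6/\delta$.

The unvisited features form a uniformly random subset. Apply (5) with $k\ge P^{13/4}$, $x=1/P$ and $i\le8$. Outside negligible events, the first eight moments of the unvisited entries are within $O(\delta^2)$ of those of $Y$. So their empirical law is admissible.

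Given the past, the next bundle is a sample without replacement from these entries. Its total variation distance from an independent sample is at most $P^2/P^{13/4}=P^{-5/4}$. The variables $\Delta\Phi_i$, $\chi^+$ and $\min\{aG,2\}$ are all $O(\Lambda)$ in modulus. So (10)–(13) hold for the actual conditional expectations, with an additive error $O(\delta^{2.1})$.

By Azuma's inequality, the sum of each of these five variables over the regular iterations is within $\ell\delta^{2.1}$ of the sum of its conditional expectations. The failure probability is at most $2\exp(-c\ell\delta^{4.2}/\Lambda^2)$, which is negligible.

**Step 3: summation.** Let $\Sigma_W=\sum W^2$ and $\Sigma_\chi=\sum\chi$, both over the regular iterations. Each sum $\sum\Delta\Phi_i$ telescopes to $O(\Lambda)=o(\ell\delta^2)$. Therefore (10), (11) and (12) give, respectively,

$$\Sigma_W\le C(\ell\delta^2+\Sigma_\chi),\qquad\delta\Lambda\,\Sigma_\chi\le C(\ell\delta^2+\delta\Sigma_W),\qquad\ell\delta^2\le C\delta\Lambda\,\Sigma_W .$$

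Since $\Lambda\to\infty$, the first two inequalities imply $\Sigma_W\le C\ell\delta/\Lambda$. The third is the matching lower bound.

By (13), the sum of $aG$ over the regular iterations is $\Theta(\ell\delta/\Lambda)$. The other $O(P^{9/4})$ iterations contribute $O(1)$ each, which is $o(\ell\delta/\Lambda)$ in total. We undo the scaling, using $V=\Theta(1)$. By (8), the pass lowers $f$ by

$$\Theta\Big(\frac{P\ell\delta}\Lambda\Big)=\Theta\Big(\frac n{\sqrt P\log P}\Big).$$

Since $S^2=O(P)=o(n)$, every pass that starts before $T_\epsilon$ is live. Reaching $f\le\epsilon f_0$ therefore takes $\Theta(\sqrt P\log P)$ passes, which is fewer than $K$ for large $P$. Each pass has $n/P$ iterations, so $T_\epsilon=\Theta(n\log P/\sqrt P)$. ∎
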